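# Non-square matrix sensing can take gradient descent exponential time, even without spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study factored non-square matrix sensing with the usual balancing regularizer. When the restricted isometry (RIP) constant is small, this objective has no spurious local minima and all its saddles are strict, so randomly initialized gradient descent finds the target almost surely. We show that it need not do so in polynomial time. For every large fixed rank $r$ and every sufficiently small step size, we construct an operator with RIP constant $O(r^{-1/16})$ on which gradient descent needs exponentially many iterations in the dimension. The rank is known, the data are noiseless, the target has condition number one, and the initialization is Gaussian. The result also holds for gradient flow. Conversely, an RIP constant of order $r^{-1/2}$ gives logarithmic time from a small initialization.

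## 1 Introduction and Problem Formulation

Let $X^\star\in\mathbb R^{m\times n}$, $m\le n$, have rank $r$, and let $b=\mathcal A(X^\star)$ for a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$. The Burer–Monteiro approach, with the regularizer of [2], minimizes
$$
h(W):=\tfrac12\|\mathcal A(UV^\top)-b\|^2+\tfrac18\|U^\top U-V^\top V\|^2,\qquad W=\begin{bmatrix}U\\V\end{bmatrix}\in\mathbb R^{(m+n)\times r}. \tag{1}
$$
Up to a factor $2$, this is the objective of Park, Kyrillidis, Caramanis and Sanghavi [1]. They show that, for RIP constant $\delta_{4r}\le 1/100$, each critical point is a global minimum or a strict saddle. By [3], gradient descent
$$
W_{k+1}=F(W_k):=W_k-\eta\nabla h(W_k) \tag{2}
$$
then recovers $X^\star$ from almost every starting point. This argument gives no rate. It leaves open whether the RIP condition that makes the landscape benign also makes (2) efficient.

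*Contributions:* We show that it does not. *However small the RIP constant, there is a fixed rank at which (2), started at random, can need exponentially many iterations.* Polynomial time requires an RIP constant that decays like a power of the rank. For well-conditioned targets and small initialization, such a condition is also sufficient.

**Related work.** The PSD landscape was analyzed in [4], and the conditions of [1] were later weakened [5, 6, 7]. Under a rank-independent RIP constant, polynomial time is known if one injects noise [5, 8] or uses a tailored initialization [2].

For plain gradient descent from a random point, fast convergence is known for Gaussian phase retrieval [10] and for matrix sensing with small initialization [11, 12]. The sensing results assume an RIP constant $O(r^{-1/2})$; [12] treats the non-square problem without regularizer.

The closest lower bound is due to Du, Jin, Lee, Jordan, Póczos and Singh [9]. They glue quadratics together by splines to obtain a strict saddle function on which gradient descent takes exponential time. They ask which structured classes avoid this behavior. Our result shows that matrix sensing under RIP does not.

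We share with [9] the use of geometrically growing time scales, but the mechanism is different. Stabilizing an unstable linear system by varying its coefficients is the idea of vibrational control [14]. We also use the sign change of an eigenvector carried around a degeneracy [15], slow-manifold arguments in the spirit of [16], and a local form of the sampling inequalities of Bernstein and Cartwright [17]. We prove the versions needed. Viewing the first iterations as a power method follows [11].

### 1.1 Assumptions and Definitions

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

**Definition 1.1 (RIP).** The constant $\delta_{4r}$ is the least $\delta$ such that $\big|\|\mathcal A(X)\|^2-\|X\|^2\big|\le\delta\|X\|^2$ whenever $\operatorname{rank}X\le 4r$.

By polarization, $|\langle\mathcal AX,\mathcal AY\rangle-\langle X,Y\rangle|\le\delta_{4r}\|X\|\|Y\|$ if both ranks are at most $2r$. We use three published facts.

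- **(F1)** For $0<\delta<1$ there is an operator with $\delta_{4r}\le\delta$ and $O(rn/\delta^2)$ measurements [18].
- **(F2)** A continuous map $[0,1]^N\to\mathbb R^N$ has a zero if its $i$-th component is positive on $\{x_i=0\}$ and negative on $\{x_i=1\}$ for every $i$ (Poincaré–Miranda [19]).
- **(F3)** A bounded gradient flow trajectory of a polynomial converges to a critical point. So does a bounded gradient descent sequence whose step size is below the inverse smoothness constant [20].

Throughout, $r$ is fixed and $n\to\infty$. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $r$ unless called absolute. All estimates, including $o(1)$ terms, are uniform in the other parameters, in particular in the step size.

### 1.2 Problem Re-formulation

Put $X=UV^\top$ and $\Sigma=\frac12W^\top W$. A standard identity (see, e.g., [13]) gives
$$
h(W)=\tfrac12\|\Sigma\|^2+\Xi(X),\qquad \Xi(X):=\tfrac12\|\mathcal A(X-X^\star)\|^2-\tfrac12\|X\|^2 .
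$$
Hence
$$
\nabla_Uh=U\Sigma+\nabla\Xi(X)V,\qquad \nabla_Vh=V\Sigma+\nabla\Xi(X)^\top U. \tag{3}
$$
Also $F(WO)=F(W)O$ for orthogonal $O$.

If $\delta_{4r}\le1/2$, then $c\|W\|^4-C\le h(W)\le C\|W\|^4+C$. Since $h$ is a quartic polynomial, its derivatives have dimension-free bounds on bounded sets, for real or complex arguments. So if $\|W_0\|\le C$ and $\eta$ is a small constant, (2) decreases $h$ and stays bounded.

## 2 Main Results

Let $G\in\mathbb R^{(m+n)\times r}$ have independent standard Gaussian entries.

**Theorem 2.1.** *There are absolute constants $r_0,C_0$ such that, for every $r\ge r_0$, there are $c,C,\eta_0>0$ with the following property. Let $n$ be large, let $K$ be an integer with $\log^2n\le K\le cm$, and let $0<\eta\le\eta_0$. Let $X^\star=\begin{bmatrix}I_r&0\\0&0\end{bmatrix}$. Then there is an operator $\mathcal A$ with*
$$
\delta_{4r}\le C_0\,r^{-1/16},\qquad p\le CKn,
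$$
*such that, with probability $1-o(1)$ and simultaneously for all $0<\alpha\le\min\{n^{-1/2},K^{-1}\}$, the iterates (2) started at $W_0=\alpha G$ satisfy*
$$
\|U_kV_k^\top-X^\star\|_2\ge\tfrac12\qquad\text{for all }k\le e^{cK}/\eta .
$$
*The same statement holds for gradient flow, for all times $t\le e^{cK}$.*

Three choices of $K$ give the following.

**Corollary 2.2.** *For every $\delta>0$ there is a rank $r$ such that, for $n/2\le m\le n$, there are instances with $\delta_{4r}\le\delta$ and the following lower bounds.*

| Initialization scale | Measurements | Iterations needed |
|---|---|---|
| every $\alpha\le 1/n$ | $O(n^2)$ | $e^{\Omega(n)}$ |
| every $\alpha\le n^{-1/2}$ | $O(n^{3/2})$ | $e^{\Omega(\sqrt n)}$ |
| every $\alpha\le n^{-1/2}$ | $O(n\log^2n)$ | $n^{\Omega(\log n)}$ |

**Remark 1 (The landscape is benign).** For $\delta\le1/100$ these instances satisfy the hypotheses of [1, 5]. Gradient descent therefore converges eventually, and its perturbed version converges in polynomial time [8].

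**Remark 2 (Role of the non-square formulation).** Each singular pair $(u,v)$ of $X^\star$ gives an expanding mode $(u,v)$ and a contracting mode $(u,-v)$. The construction exchanges the two. It also needs the regularizer, which makes the slow trajectory attracting. We make no claim about the PSD or the unregularized problem.

**Remark 3 (Scope).** This is a worst-case result in exact arithmetic. The operator is finely tuned. It depends on $\eta$, but not on $\alpha$ or $G$. The exponent $1/16$ is not optimized.

## 3 Proof of Main Results

We split $X^\star$ into an *easy* part, which is learned at once, and a *hidden* part. The columns of $W$ that should learn the hidden part are diverted into a long, nearly flat valley, where they drift at speed about $1/t$. Their position acts as a clock.

The operator uses this clock to exchange the expanding and contracting hidden modes repeatedly. Growth is thereby undone, and the term $W\Sigma$ in (3) produces net decay. An exchange perturbs two singular directions by a constant amount. RIP allows this because the error is spread over many directions and only one pair is perturbed at a time.

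The exchanges must be exponentially accurate. We tune them for one reference trajectory, and use analyticity to show that the tuning also works for the random trajectory.

### 3.1 The sensing operator

Set
$$
\kappa=r^{-1/16},\quad \sigma=\kappa^3,\quad\theta=1+\kappa,\quad B=\lceil\sigma^{-4}\rceil,\quad r_2=2B,\quad r_1=r-r_2,
$$
$$
\mu=\frac{(\theta-\sigma)\sigma r_2}{\theta r_1},\qquad\gamma=\frac{\sigma^2}4,\qquad\omega=(\log n)^{-1/2}.
$$
For $r_0$ large, $\kappa$ is small, $r_2/r_1\le3\kappa^4$ and $\mu\le3\kappa\sigma^2$. Three more small constants will be chosen in the order $\beta,\epsilon,\eta_0$.

Partition the row indices and the column indices in the same way:

- $E$ (easy), the first $r_1$ indices;
- $H$ (hidden), the next $r_2$;
- $T=T_0\cup\dots\cup T_K$ (the track), with $|T_j|=r_2$;
- $N$ (idle), all remaining indices. We may assume there are at least $n/2$ idle columns.

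For $s\in[0,K]$, let $w(s)\in\mathbb R^{K+1}$ be the unit vector proportional to $(e^{-(j-s)^2})_{j=0}^K$. Put $w_*=w(1)$. Define the following linear functions of $X$:
$$
a=\frac{\operatorname{tr}X_{EE}}{r_1},\qquad S_{ij}=\frac{\operatorname{tr}X_{T_iT_j}}{\sigma r_2},\qquad u=w_*^\top Sw_* .
$$
They satisfy
$$
\|S\|\le\frac{\|X_{TT}\|}{\sigma\sqrt{r_2}}\le\sigma\|X_{TT}\|,\qquad\|S\|_*\le\frac{\|X_{TT}\|_*}{\sigma r_2},\qquad r_1\mu^2u^2\le3\kappa^4\|X_{TT}\|^2. \tag{4}
$$
With $\bar S=(S+S^\top)/2$ and $j\ge i+2$, let $Q_{ij}(S)=\bar S_{ij}-e^{-2(j-i-1)}\bar S_{i+1,j-1}$. These forms vanish at $S=w(s)w(s)^\top$. Define
$$
\operatorname{Pen}(X)=\|X_{TT}-\sigma S\otimes I\|^2+\sigma^2r_2\sum_{j\ge i+2}Q_{ij}(S)^2\ \le\ 3\|X_{TT}\|^2 .
$$

For $d\in\mathbb C^B$, let $[d]$ be the real $r_2\times r_2$ block diagonal matrix whose $\ell$-th $2\times2$ block is multiplication by $d_\ell$. Call $d_0,\dots,d_K\in\mathbb C^B$ *admissible* if
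$$
\|d_j\|^2\le5,\qquad\sum_\ell\operatorname{Re}d_{j\ell}=B\sigma^2\qquad\text{for all }j.
$$
Put $g_{ij}=\operatorname{Re}\sum_\ell d_{i\ell}\bar d_{j\ell}$. By (F1), choose an operator $\mathcal A'$ on the $NN$ block with RIP constant $K^{-1/2}$. We define $\mathcal A$ through its quadratic form:
$$
\begin{aligned}
\|\mathcal A(X)\|^2={}&\|X\|^2+r_1\big[\theta(a+\mu u)^2-a^2\big]+\Big\|X_{HH}+\Big[\sum_jS_{jj}d_j\Big]\Big\|^2-\|X_{HH}\|^2\\
&+\kappa\operatorname{Pen}(X)+2\sum_{i,j}(\omega e^{-\epsilon i}-g_{ij})S_{ij}S_{ji}+\|\mathcal A'(X_{NN})\|^2-\|X_{NN}\|^2 .
\end{aligned}\tag{5}
$$

**Lemma 3.1.** *For all admissible $d_j$, (5) defines an operator with $p\le CKn$ and $\delta_{4r}\le C_0\kappa$.*

*Proof.* We have $r_1a^2\le\|X_{EE}\|^2$. By (4), the term with the double sum is at most $12\sigma^2\|X_{TT}\|^2$ in absolute value. So the form is positive semidefinite. It depends only on $\mathcal A'(X_{NN})$ and the $O(Kn)$ entries outside $NN$, which bounds its rank.

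If $\operatorname{rank}X\le4r$, then (4) gives
$$
\Big\|\Big[\sum_jS_{jj}d_j\Big]\Big\|\le\sqrt{10}\,\|S\|_*\le\frac{2\sqrt{10r}}{\sigma r_2}\|X\|\le\sqrt{10}\,\kappa\|X\|.
$$
With (4) and $K^{-1/2}\le\kappa$, every correction to $\|X\|^2$ in (5) is at most an absolute multiple of $\kappa\|X\|^2$. ∎

### 3.2 Gradient and Hessian along the valley

Put $M=\mathbf 1-\sum_jS_{jj}d_j\in\mathbb C^B$. Admissibility gives $\|M\|^2=B-\sigma\operatorname{tr}X_{TT}+\sum g_{ij}S_{ii}S_{jj}$. Substituting $X-X^\star$ into (5), we get $h=h_0+\omega h_1$, where $h_1=\sum_{i,j}e^{-\epsilon i}S_{ij}S_{ji}$ and
$$
\begin{aligned}
h_0={}&\tfrac12\|\Sigma\|^2+\tfrac{r_1}2\big[\theta(a-1+\mu u)^2-a^2\big]-\sigma\operatorname{tr}X_{TT}+\tfrac\kappa2\operatorname{Pen}(X)+\mathcal G(S)\\
&-\langle X_{HH},[M]\rangle+\tfrac12\big(\|\mathcal A'(X_{NN})\|^2-\|X_{NN}\|^2\big)+B .
\end{aligned}\tag{6}
$$
Here $\mathcal G(S)=\sum g_{ij}(S_{ii}S_{jj}-S_{ij}S_{ji})$, which vanishes when $S$ has rank one.

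**Hidden rows.** Write $W=x+Z$, where $Z=(U_H,V_H)$ holds the hidden rows and $x$ lies in the subspace $\mathcal X$ on which they vanish. By (3) and (6),
$$
Z_{k+1}=L(W_k)Z_k,\qquad L(W)Z:=Z(I-\eta\Sigma)+\eta\big([M]V_H,\ [M]^\top U_H\big). \tag{7}
$$
We regard $L(W)$ as a linear map whose coefficients $\Sigma,M$ are evaluated at $W$. Moreover
$$
x_{k+1}=F(x_k)+O(\eta\|Z_k\|^2),\qquad L(W_k)=L(x_k)+O(\eta\|Z_k\|^2). \tag{8}
$$
The map $L(xO)$ is conjugate to $L(x)$ by the isometry $Z\mapsto ZO$.

**The valley.** Let $\mathcal F\subset\mathcal X$ be the subspace on which $U$ and $V$ are supported on the rows $E\cup T$ and both equal
$$
P(q,w)=\begin{bmatrix}qI_{r_1}&0\\0&\sqrt\sigma\,w\otimes I_{r_2}\end{bmatrix},\qquad q\in\mathbb R,\ w\in\mathbb R^{K+1}.
$$
On $\mathcal F$ we have $S=ww^\top$ and $\Sigma=\operatorname{diag}(q^2I,\sigma\|w\|^2I)$. The $EE$ block of $\nabla\Xi$ is scalar, and its $TT$ block is a symmetric matrix tensored with $I$. Hence $\nabla h_0$ and $\nabla h_1$ map $\mathcal F$ to itself. On $\mathcal F$, up to a constant,
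$$
h_0=\tfrac{\theta r_1}2\big(q^2-1+\mu\langle w_*,w\rangle^2\big)^2+\tfrac{\sigma^2r_2}2\Big[(\|w\|^2-1)^2+\kappa\sum Q_{ij}(ww^\top)^2\Big].
$$
In particular, *the dynamics on $\mathcal F$ does not depend on the $d_j$.*

Let $\Gamma(s)\in\mathcal F$ be the point with $w=w(s)$ and $q=(1-\mu\langle w_*,w(s)\rangle^2)^{1/2}$. It minimizes $h_0$ on $\mathcal F$, so every $\Gamma(s)O$ is a critical point of $h_0$. The directions $\Gamma(s)\Omega$, with $\Omega$ skew, are orthogonal to $\mathcal F$.

**Lemma 3.2.** *On $\mathcal X$, the Hessian $\nabla^2h_0(\Gamma(s))$ vanishes on $\mathcal T=\{t\Gamma'(s)+\Gamma(s)\Omega:\ t\in\mathbb R,\ \Omega^\top=-\Omega\}$. It is at least $4\gamma$ on the orthogonal complement of $\mathcal T$.*

**Lemma 3.3.** *There is an event of probability $1-o(1)$, not depending on $\alpha$, $\eta$ or the $d_j$, on which the following holds. For some $k_0$ and some orthogonal $O$, we have $\|W_{k_0}-\Gamma(1)O\|=o(1)$, and $\|Z_k\|\le n^{-c}$ for all $k\le k_0$.*

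These two lemmas are proved in Sections 3.5.1 and 3.5.2.

### 3.3 Motion along the valley

Let $\mathsf j$ be a random index with law $w_j(s)^2$. Then $\|w'(s)\|^2=4\operatorname{Var}\mathsf j\asymp1$, and
$$
-\tfrac d{ds}h_1(\Gamma(s))=-4\operatorname{Cov}(\mathsf j,e^{-\epsilon\mathsf j})\asymp\epsilon e^{-\epsilon s}.
$$
Define the drift speed and the travel time by
$$
v(s)=-\frac{\omega\,\frac d{ds}h_1(\Gamma(s))}{\langle\Gamma'(s),\Gamma'(s)\rangle},\qquad\tau(s)=\frac1{\omega\epsilon^2}+\int_0^s\frac{ds'}{v(s')}.
$$
With constants independent of $\epsilon\le1$,
$$
\tau(s)\asymp\frac{e^{\epsilon s}}{\omega\epsilon^2},\qquad\frac d{ds}\log\tau(s)\asymp\epsilon. \tag{9}
$$
Put $\tau_0=\tau(1)=O(\sqrt{\log n})$ and $t_{\max}=\tau(K)/20$. Parametrize the valley by time: $\Lambda(\tau(s))=\Gamma(s)$. By (9), $t\|\Lambda'(t)\|\ge10$ when $\epsilon$ is small. From now on constants may depend on $\epsilon$.

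Extend inner products bilinearly to complex arguments. On a disc of fixed radius about any $s_1\in[0,K]$, the functions $\Gamma$, $e^{\epsilon s_1}\nabla h_1(\Gamma)$ and $\tau/\tau(s_1)$ are holomorphic and bounded. By (9) and the inverse function theorem, $\Lambda$ is holomorphic and bounded on each disc $|\phi-t|\le ct$, for $\tau_0\le t\le\tau(K)$. On these discs,
$$
\nabla h_0(\Lambda)=0,\qquad\|\omega\nabla h_1(\Lambda)\|\le C/t,\qquad\langle\Lambda',\Lambda'+\omega\nabla h_1(\Lambda)\rangle=0. \tag{10}
$$
The last identity is the definition of $v$. After shrinking $c$, Cauchy's estimate gains a factor $C/t$ for each derivative in $\phi$.

Write $\Psi_k(\phi)=F^k(\Lambda(\phi))$. Below, $\tau$ without an argument denotes a real time.

**Lemma 3.4.** *There is $c_1\in(0,\frac1{10}]$ such that, for $\tau_0\le\tau\le2t_{\max}$, complex $\phi$ with $|\phi-\tau|\le c_1\tau$, and $\eta k\le4\tau$,*
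$$
\|\Psi_k(\phi)-\Lambda(\phi+\eta k)\|\le C/\tau .
$$

*Proof.* Start with $\phi_0=\phi$ and define
$$
y_k=\Psi_k(\phi)-\Lambda(\phi_k),\quad J_k=\tau\Lambda'(\phi_k),\quad\xi_k=\langle J_k,y_k\rangle,\quad\phi_{k+1}=\phi_k+\eta+\eta\tau\xi_k .
$$
We argue by induction, as long as $|\phi_k-\tau-\eta k|\le2c_1\tau$. Let $\mathcal H_k=\nabla^2h_0(\Lambda(\phi_k))$. Taylor expansion at $\phi_k$ gives
$$
y_{k+1}=(I-\eta\mathcal H_k-\eta J_kJ_k^\top)y_k-\eta\big(\Lambda'+\omega\nabla h_1(\Lambda)\big)-\eta\omega\nabla^2h_1(\Lambda)y_k+O\big(\eta\|y_k\|^2+\eta\tau^{-2}\big).
$$
At real points, $\mathcal H_k+J_kJ_k^\top\succeq c$ on $\mathcal F$ by Lemma 3.2. If $c_1$ is small, its Hermitian part is still at least $c/2$ at the complex points considered, and $\operatorname{Re}\langle J_k,J_k\rangle\ge c$. So the first matrix has norm at most $1-c'\eta$ on the complexification of $\mathcal F$. Since $y_0=0$ and $\omega=o(1)$, we get $\|y_k\|\le C/\tau$.

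Now pair the expansion with $J_{k+1}=J_k+O(\eta/\tau)$. By (10), $J_k$ is orthogonal to the forcing term, $\mathcal H_kJ_k=0$, and $\|\omega\nabla^2h_1(\Lambda)J_k\|\le C/\tau$. Therefore
$$
\xi_{k+1}=(1-\eta\langle J_k,J_k\rangle)\xi_k+O(\eta\tau^{-2}).
$$
Thus $\xi_k=O(\tau^{-2})$ and $\phi_k=\phi+\eta k+O(1)$. This closes the induction and proves the bound. ∎

For $|\phi-\tau|\le c_1\tau/2$, Cauchy's estimate now gives
$$
\tau\Psi_k'(\phi)=\tau\Lambda'(\phi+\eta k)+O(1/\tau),\qquad\tau^2\Psi_k''(\phi)=O(1). \tag{11}
$$
We next show that any nearby trajectory becomes exponentially close to a member of this family. Put $t_k=\tau_0+\eta k$.

**Lemma 3.5.** *Let $x_k\in\mathcal X$ satisfy $\|x_0-\Lambda(\tau_0)O_0\|=o(1)$ for an orthogonal $O_0$, and $\|x_{k+1}-F(x_k)\|\le C\eta e^{-\gamma t_k/2}$ for all $k$. Then, for each $k$ with $t_k\le t_{\max}$, there are a real $\phi=(1+o(1))t_k$ and an orthogonal $O$ such that*
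$$
\|x_{k+l}-\Psi_l(\phi)O\|\le o(1)\,e^{-\gamma\eta l}+e^{-\gamma t_k/3}\qquad(0\le\eta l\le3t_k).
$$
*If all $x_k$ lie in $\mathcal F$ and $O_0=I$, we may take $O=I$.*

*Proof.* Suppose first that $\|x_k-\Lambda(\tau)O_0\|\le\rho=o(1)$ for some $\tau=(1+o(1))t_k$, $\tau\ge\tau_0$. Put $\zeta=Ce^{-\gamma t_k/2}$ and $\phi_0=\tau$. Define
$$
D_l=x_{k+l}-\Psi_l(\phi_l)O_l,\qquad J_l(t,\Omega)=\big(t\tau\Psi_l'(\phi_l)+\Psi_l(\phi_l)\Omega\big)O_l ,
$$
with $t$ real and $\Omega$ skew. For $(t,\Omega)=J_l^*D_l$, set $\phi_{l+1}=\phi_l+\eta\tau t$ and $O_{l+1}=e^{\eta\Omega}O_l$.

Let $\mathcal H_l$ be the Hessian of $h_0$ at $\Lambda(\phi_l+\eta l)O_l$. While $D_l=o(1)$ and $|\phi_l-\tau|\le c_1\tau/2$, Lemma 3.4 and (11) give
$$
D_{l+1}=(I-\eta\mathcal H_l-\eta J_lJ_l^*)D_l+o(\eta\|D_l\|)+O(\eta\zeta).
$$
Up to an $o(1)$ error, $J_l$ maps onto the kernel of $\mathcal H_l$ in $\mathcal X$, and its squared singular values are at least $\sigma$. Here we use $\|\Gamma\Omega\|^2\ge2\sigma\|\Omega\|^2$ and $t\|\Lambda'(t)\|\ge10$. By Lemma 3.2,
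$$
\|D_{l+1}\|\le(1-\gamma\eta)\|D_l\|+C\eta\zeta,\qquad\text{so}\qquad\|D_l\|\le\rho e^{-\gamma\eta l}+C\zeta .
$$
The total change of $(\phi_l/\tau,O_l)$ after step $l$ is therefore $O(\rho e^{-\gamma\eta l}+\tau\zeta)$. This justifies the standing assumptions. The final values $(\phi,O)$ satisfy
$$
\|x_{k+l}-\Psi_l(\phi)O\|\le C(\rho e^{-\gamma\eta l}+\tau\zeta),\qquad|\phi-\tau|\le C\tau(\rho+\tau\zeta). \tag{12}
$$

Apply (12) at $k=0$, and again each time $t_k$ doubles. After the first application, Lemma 3.4 gives $\rho=O(1/\tau)$. So the time parameter shifts by $o(\tau_0)$ the first time and by $O(1)$ at each later doubling. Hence every $x_k$ is within $o(1)$ of some $\Lambda(t_k)O$. One more application of (12), with $\tau=t_k$, proves the claim.

If $D_l\in\mathcal F$ and $O_l=I$, then $\Omega=0$. This gives the last assertion. ∎

### 3.4 Stability of the hidden rows

Let $R_k=F^k(\Lambda(\tau_0))\in\mathcal F$ be the *reference trajectory*. It does not depend on the $d_j$. By Lemma 3.5, $R_k=\Lambda(t_k)+o(1)$ for $t_k\le t_{\max}$.

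**Lemma 3.6.** *There are admissible $d_j$ such that, for all $k\le k'$ with $t_{k'}\le t_{\max}$,*
$$
\|L(R_{k'-1})\cdots L(R_k)\|_2\le\exp\Big(\frac{\gamma t_{k'}}{1000}-\gamma\eta(k'-k)\Big).
$$

*Proof.* In this proof the constants in $O(\beta)$ are absolute, and $\eta_0\le\beta$.

**The family of coefficients.** Call the intervals $[\tau_0(1+\beta)^i,\tau_0(1+\beta)^{i+1})$ contained in $[\tau_0,t_{\max}]$ *windows*. In each window $\mathcal I$, divide the central interval of length $\beta|\mathcal I|$ into $B$ equal slots. Let $\psi_\ell(t)$ be $0$ before slot $\ell$, rise linearly to $2\pi$ across it, and equal $2\pi$ afterwards.

Given parameters $\chi_{\mathcal I,\ell}\in[0,1]$, put
$$
\tilde\nu_\ell(t)=1-\chi_{\mathcal I,\ell}+\chi_{\mathcal I,\ell}\,e^{\mathrm i\psi_\ell(t)}\qquad(t\in\mathcal I),
$$
and $\tilde\nu_\ell=1$ outside the windows. Define
$$
\lambda=\frac{B(1-\sigma^2)}{\sum_\ell\operatorname{Re}\tilde\nu_\ell},\qquad\nu=\lambda\tilde\nu,\qquad d_j=\mathbf 1-\nu(\tau(j)).
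$$
At any time, at most one $\tilde\nu_\ell$ differs from $1$. So $1-\sigma^2\le\lambda\le1-\sigma^2/2$, and the $d_j$ are admissible.

At $R_k$ we have $M=\sum_jw_j(s)^2\nu(\tau(j))+o(1)$, where $\tau(s)=t_k$. The function $\nu$ is Lipschitz in $\log t$, with a constant depending only on $B$ and $\beta$. By (9), we can choose $\epsilon$ so small that
$$
|M_\ell-\nu_\ell(t_k)|\le\beta,\qquad|M_\ell|\le1-\sigma^2/2+o(1).
$$

**Reduction to the plane.** On $\mathcal F$ the matrix $\Sigma$ is diagonal, so (7) splits over the columns and the blocks $\ell$. Let $z_U,z_V\in\mathbb C$ be the entries of one such piece, and let $\varsigma$ be the corresponding entry of $\Sigma$. Both $z_U+\bar z_V$ and $\mathrm i(z_U-\bar z_V)$ evolve by
$$
z\mapsto(1-\eta\varsigma)z+\eta M_\ell\bar z .
$$
In the first $r_1$ columns $\varsigma\ge1-\mu-o(1)$, so this map has norm at most $1-\gamma\eta$.

In the other columns $\varsigma=\sigma+o(1)$. We factor out $1-\eta\varsigma\le e^{-\gamma\eta}$ and are left with
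$$
z_{k+1}=z_k+\eta\widetilde M_k\bar z_k,\qquad\widetilde M_k=\nu_\ell(t_k)+O(\beta). \tag{13}
$$
If $\nu_\ell(t_k)=\lambda e^{\mathrm i\psi}$ and $\vartheta_k=\arg z_k$, then
$$
\begin{aligned}
\vartheta_{k+1}-\vartheta_k&=\eta\lambda\sin(\psi-2\vartheta_k)+O(\eta\beta),\\
\log|z_{k+1}/z_k|&=\eta\lambda\cos(\psi-2\vartheta_k)+O(\eta\beta).
\end{aligned}\tag{14}
$$

**Choice of the parameters.** For each $\mathcal I$ and $\ell$, run (13) through $\mathcal I$ from the initial value $1$, and call the result $z_{\rm end}$.

If $\chi_{\mathcal I,\ell}=0$, then (14) keeps $\vartheta=O(\beta)$, so $\operatorname{Re}z_{\rm end}>0$.

If $\chi_{\mathcal I,\ell}=1$, then $\psi_\ell$ changes by $o(\eta)$ per step, and (14) keeps $\vartheta-\psi_\ell/2=O(\beta)$. The final angle is $\pi+O(\beta)$, so $\operatorname{Re}z_{\rm end}<0$.

Both statements hold for all values of the other parameters. By (F2), we can choose the parameters so that $\operatorname{Re}z_{\rm end}=0$ for every $\mathcal I$ and $\ell$.

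**Growth over a window.** Before the central interval, $\vartheta=O(\beta)$ and $\log|z|$ grows at rate $1-\sigma^2+O(\beta)$.

After the central interval, the complement of an $O(\beta)$-neighborhood of $\frac\pi2+\pi\mathbb Z$ is forward invariant under (14). Since $\operatorname{Re}z_{\rm end}=0$, the angle lies in that neighborhood throughout. So $\log|z|$ decays at rate $1-\sigma^2+O(\beta)$.

The two periods have equal length. Hence
$$
|z_{\rm end}|\le e^{O(\beta|\mathcal I|)},\qquad\min_k|z_k|\ge e^{-O(\beta|\mathcal I|)}.
$$
Let $\hat z$ be the solution with initial value $\mathrm i$. Each step multiplies $\operatorname{Im}(\bar z\hat z)$ by $1-\eta^2|\widetilde M_k|^2\in(0,1]$. Consequently
$$
\Big|\frac{\hat z_{k+1}}{z_{k+1}}-\frac{\hat z_k}{z_k}\Big|=\frac{2\eta|\widetilde M_k|\,|\operatorname{Im}(\bar z_k\hat z_k)|}{|z_kz_{k+1}|}\le\eta\,e^{O(\beta|\mathcal I|)}.
$$
Since $|\mathcal I|\to\infty$, the transfer matrix of (13) over a full window has norm $e^{O(\beta|\mathcal I|)}$.

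The interval $[t_k,t_{k'}]$ consists of full windows and at most two pieces of length at most $\beta t_{k'}$. Its transfer matrix therefore has norm $e^{O(\beta t_{k'})}$. Take $\beta$ to be a small absolute multiple of $\gamma$. ∎

Fix these $d_j$. A random trajectory will generally pass between the points of the reference trajectory. The next lemma lets us fill these gaps.

**Lemma 3.7.** *Let $g$ be holomorphic on $|z|\le\rho$, with $|g|\le e^{\lambda\rho}$ and $\lambda\rho\ge1$. Suppose each point of $[-\rho/4,\rho/4]$ is within $1/(50\lambda)$ of a real point where $|g|\le\Theta$, with $\Theta\ge1$. Then $|g(0)|\le2\Theta$.*

*Proof.* Let $\tilde g(z)=g(z)e^{-16\lambda z^2/\rho}$, and let $\Theta'$ be the maximum of $|\tilde g|$ on $[-\rho/2,\rho/2]$. We may assume $\Theta'>1$. The maximum is then attained at some $x_0$ with $|x_0|<\rho/4$.

Consider the rectangle $|x|\le\rho/2$, $0\le y\le\rho/4$. On its top and its vertical sides, $|\tilde g(z)e^{8\mathrm i\lambda z}|\le1$. By the maximum principle, and the same argument below the axis, $|\tilde g(x+\mathrm iy)|\le\Theta'e^{8\lambda|y|}$.

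Cauchy's estimate with radius $1/(8\lambda)$ gives $|\tilde g'|\le8e\lambda\Theta'$ at real points within $1/(50\lambda)$ of $x_0$. Hence $\Theta'\le\Theta+\Theta'/2$. ∎

We also use the following consequence of the telescoping identity for products.

**(P)** Suppose all products of consecutive terms of a finite sequence of linear maps $L_l$ have norm at most $\Theta\ge1$. If $\sum_l\|L_l'-L_l\|_2\le1/(2\Theta)$, then the same holds for $L_l'$ with bound $2\Theta$.

We always apply (P) to the maps $e^{\gamma\eta}L(\cdot)$.

**Lemma 3.8.** *If $\eta_0$ is small, then for all $\frac32\tau_0\le\tau\le t_{\max}/5$ and $\tau/2\le\eta l\le\eta l'\le5\tau/2$,*
$$
\|L(\Psi_{l'-1}(\tau))\cdots L(\Psi_l(\tau))\|_2\le4\exp\Big(\frac{\gamma\tau}{250}-\gamma\eta(l'-l)\Big).
$$

*Proof.* Put
$$
\Phi(\phi)=e^{\gamma\eta(l'-l)}L(\Psi_{l'-1}(\phi))\cdots L(\Psi_l(\phi)).
$$
The entries of $L(W)$ are real polynomials in $W$, so $\Phi$ is holomorphic on $|\phi-\tau|\le c_1\tau$. By Lemma 3.4 each factor has norm $1+O(\eta)$ there. Thus $\|\Phi\|_2\le e^{C\tau}$.

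For each $j$ with $|t_j-\tau|\le c_1\tau/3$, Lemma 3.5 gives a real $\phi_j=t_j+o(\tau)$ such that
$$
\|R_{j+i}-\Psi_i(\phi_j)\|\le e^{-\gamma\tau/4}\qquad(\tau/2\le\eta i\le5\tau/2).
$$
Lemma 3.6 and (P) then give $\|\Phi(\phi_j)\|_2\le2e^{\gamma\tau/250}$.

For such $i$, Lemma 3.4 and (10) give $\|R_{j+i+1}-R_{j+i}\|\le C\eta/\tau$. By (11), and since $\phi_{j+1}-\phi_j=o(\tau)$,
$$
|\phi_{j+1}-\phi_j|\le C\tau\|\Psi_i(\phi_{j+1})-\Psi_i(\phi_j)\|\le C\eta+o(1).
$$
Apply Lemma 3.7 to $g(z)=\langle Y,\Phi(\tau+z)Y'\rangle$, for unit $Y,Y'$, with $\rho=c_1\tau$ and $\lambda=C/c_1$. Since $\lambda$ does not depend on $\tau$ or $\eta$, the spacing condition holds once $\eta_0$ is small. ∎

### 3.5 Proof of Theorem 2.1

Lemma 3.1 gives the bounds on $p$ and $\delta_{4r}$. Work on the event of Lemma 3.3, and renumber the iterates so that $k_0=0$. We claim that
$$
\|Z_k\|\le e^{-\gamma t_k/4}\qquad\text{whenever }\tau_0\le t_k\le t_{\max}/5. \tag{15}
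$$
For $t_k\le6\tau_0$, (7) gives $\|Z_k\|\le n^{-c}e^{C\tau_0}\le e^{-6\tau_0}$, because $\tau_0=O(\sqrt{\log n})$.

Suppose (15) first fails at $k^*$. Then $t_{k^*}>6\tau_0$. By (8), the sequence $x_0,\dots,x_{k^*}$, continued by the map $F$, satisfies the hypotheses of Lemma 3.5.

Consider $k'\le k''\le k^*$ with $4\tau_0\le t_{k'}\le t_{k''}\le\frac32t_{k'}$. Apply Lemma 3.5 at an index $k$ with $t_k=t_{k'}/2+O(\eta)$. Between $k'$ and $k''$, the points $x_{k+l}$ are within $2e^{-\gamma t_k/3}$ of $\Psi_l(\phi)O$. Lemma 3.8 with $\tau=\phi$, together with (8) and (P), gives
$$
\|Z_{k''}\|\le\exp\Big(\frac{\gamma t_{k'}}{100}-\gamma(t_{k''}-t_{k'})\Big)\|Z_{k'}\| .
$$
Chain this bound backwards from $k^*$, with time ratios between $4/3$ and $3/2$, until the time lies in $[4\tau_0,6\tau_0]$. The times $t_{k'}$ that occur sum to at most $3t_{k^*}$. Hence $\|Z_{k^*}\|\le e^{-0.97\gamma t_{k^*}}$, a contradiction. This proves (15).

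By (9), $t_{\max}/5-\tau_0\ge e^{\epsilon K}$ for large $n$. So $Z_k=o(1)$ during at least the first $e^{\epsilon K}/\eta$ iterations of the original sequence. During these iterations,
$$
\|U_kV_k^\top-X^\star\|_2\ge\|(U_kV_k^\top)_{HH}-I\|_2\ge1-o(1).
$$

For gradient flow, fix $n$ and let $\eta\to0$ along a sequence on which the tuned $d_j$ converge. The limit is admissible, and the good event does not depend on $\eta$. The iterates converge, on bounded time intervals, to the flow of the limiting instance. The inequality passes to the limit. ∎

#### 3.5.1 Proof of Lemma 3.2

All constants in this proof are absolute. The Hessian vanishes on $\mathcal T$ because all the points $\Gamma(s)O$ are critical. It suffices to show that each direction $\dot W\in\mathcal X$, after subtracting a suitable element of $\mathcal T$, has second variation at least $c\kappa\sigma\|\dot W\|^2$. Indeed, $c\kappa\sigma\ge\sigma^2=4\gamma$.

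On the rows $E\cup T$, put $Y=(\dot U+\dot V)/2$ and $\tilde Y=(\dot U-\dot V)/2$. Split $Y$ into blocks $Y_{ij}$ in the same way as $P=P(q,w)$. Subtracting an element of $\mathcal T$, we may assume that $Y_{12}=0$, that $Y_{11}$ is symmetric, and that
$$
Y_{22}=(w\otimes I)Y_s+y\otimes I+Y_0 .
$$
Here $Y_s$ is symmetric, $y\perp w,w'$, the blocks of $Y_0$ are traceless, and $(w\otimes I)^\top Y_0=0$.

**Small terms.** The bilinear form of $\mathcal G$ is bounded by $10\|S\|_*\|S'\|_*$. By (4), the second variation of $\mathcal G$ is therefore $O(\|\dot W\|^2/(\sigma r_2))=O(\sigma^3\|\dot W\|^2)$.

Since $\|\dot X_{TT}\|^2\le2\sigma\|\dot W\|^2$, (4) also gives
$$
r_1\big[\theta(\dot a+\mu\dot u)^2-\dot a^2\big]\ge-\frac\theta\kappa r_1\mu^2\dot u^2\ge-C\kappa^3\sigma\|\dot W\|^2 .
$$
The term with $\mathcal A'$ has zero second variation.

**Main terms.** Leaving out $\mathcal G$, the gradient $\nabla\Xi$ for $h_0$ equals $-\operatorname{diag}(q^2I_E,\sigma I_T)$ on $E\cup T$. Also $\Sigma=\operatorname{diag}(q^2I,\sigma I)$. So the rest of the second variation is at least
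$$
\|P^\top Y+Y^\top P\|^2+2(q^2-\sigma)\|Y_{21}\|^2+4\sigma\|\tilde Y\|^2+\sigma\|\dot W_N\|^2+\kappa\operatorname{Pen}(\dot X).
$$
The first term is at least $4q^2\|Y_{11}\|^2+4\sigma\|Y_s\|^2$. Only $y$ and $Y_0$ remain to be controlled.

Let $\dot X_\perp$ be their contribution to $\dot X_{TT}$. Since $\operatorname{Pen}$ is a positive semidefinite form bounded by $3\|X_{TT}\|^2$,
$$
\operatorname{Pen}(\dot X)\ge\tfrac12\operatorname{Pen}(\dot X_\perp)-C\sigma(\|\tilde Y\|^2+\|Y_s\|^2).
$$
After multiplication by $\kappa$, the negative part is absorbed by the terms above. Direct computation gives
$$
\operatorname{Pen}(\dot X_\perp)=2\sigma\|Y_0\|^2+\sigma r_2\sum Q_{ij}(yw^\top+wy^\top)^2 .
$$
It remains to show that the last sum is at least $c\|y\|^2$.

Choose an integer $i$ with $i\le s\le i+1\le K$. The sum is unchanged if we add multiples of $w$ and $w'$ to $y$, and this can only increase $\|y\|$. Since $w_j'/w_j$ is strictly increasing in $j$, we may arrange $y_i=y_{i+1}=0$. For $j\ge i+2$,
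$$
Q_{ij}(yw^\top+wy^\top)=w_i(y_j-\lambda_jy_{j-1}),\qquad0\le\lambda_j\le e^{-2}\,w_{i+1}/w_i\le e^{-1}.
$$
As $w_i\ge c$, the squares of these terms sum to at least $c\sum_{j\ge i+2}y_j^2$. The terms $Q_{j,i+1}$ control the entries with $j<i$ in the same way. ∎

#### 3.5.2 Proof of Lemma 3.3

Let $\mathcal D$ be the subspace on which $U$ and $V$ are supported on $E\cup T$ and both equal $\operatorname{diag}(I,w_*\otimes I)A$, with $A\in\mathbb R^{r\times r}$. We identify its elements with $A$.

The map $\nabla h_0$ preserves $\mathcal D$. Indeed, $S$ is a multiple of $w_*w_*^\top$ there, so the $Q_{ij}$ vanish and $\nabla\mathcal G(S)w_*=0$. The other contributions to the $TT$ block of $\nabla\Xi$ are $-\sigma I$ and matrices $w_*w_*^\top\otimes(\text{symmetric})$.

Fix $\xi>0$. We prove the lemma with distance $\xi$ and probability $1-\xi-o(1)$. Letting $\xi\to0$ slowly then gives the statement.

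**The linear phase.** Call the rows $E\cup H\cup T$ active, and put $\Sigma_N=\frac12W_N^\top W_N$. On the active rows, $-\nabla h$ is the sum of three terms: $-W^{\rm act}\Sigma_N$, a cubic map of $W^{\rm act}$, and the linear map $(U,V)\mapsto(\mathcal YV,\mathcal YU)$. By (6) and the choice of $\mu$,
$$
\mathcal Y=\operatorname{diag}\Big(\theta I_E,\ I_H,\ \big(\sigma I+(\theta-\sigma)w_*w_*^\top\big)\otimes I\Big).
$$
The top eigenspace of this linear map is $\mathcal D$, with eigenvalue $\theta$. The hidden rows have eigenvalues $\pm1$. All other eigenvalues are at most $\sigma$.

The idle rows obey
$$
W_N\mapsto W_N(I-\eta\Sigma)+O(\eta K^{-1/2}\|W_N\|^3).
$$
Let $n'\le2n$ be the number of idle rows of $W$. Define the scalars
$$
\varsigma_0=\alpha^2n'/2\le1,\quad\varsigma_{k+1}=\varsigma_k(1-\eta\varsigma_k)^2,\qquad\alpha_0=\alpha,\quad\alpha_{k+1}=(1+\eta\theta-\eta\varsigma_k)\alpha_k .
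$$
Let $k_1$ be the first index with $\alpha_k\ge\alpha^*$, where $\alpha^*$ is a small constant chosen below. Then
$$
\theta^{-1}\log(\alpha^*/\alpha)\le\eta k_1\le C\log(1/\alpha),\qquad\varsigma_k\le\frac{\varsigma_0}{1+\varsigma_0\eta k}.
$$
It follows that $\varsigma_{k_1}=o(1)$ and $\sum_{k\le k_1}\eta\varsigma_k=O(\log\log n)$.

Write $\Sigma_N=\varsigma_k(I+\Delta_k)$ and
$$
\widehat W_k:=W_k^{\rm act}/\alpha_k=A_k+\widehat Z_k+Y_k,
$$
where $A_k\in\mathcal D$, $\widehat Z_k$ holds the hidden rows, and $Y_k$ is orthogonal to both subspaces. Right multiplication preserves this splitting. Put $\varepsilon_k=\alpha_k^2(1+\|\widehat W_k\|)^3$. As long as $\varepsilon_k$ and $\|\Delta_k\|$ are below a small constant,
$$
\begin{aligned}
\|\Delta_{k+1}\|&\le(1-\eta\varsigma_k)\|\Delta_k\|+C\eta(\varepsilon_k+\varsigma_kK^{-1/2}),\\
\|A_{k+1}-A_k\|&\le C\eta(\varsigma_k\|\Delta_k\|\|A_k\|+\varepsilon_k),\\
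\|\widehat Z_{k+1}\|&\le(1-\kappa\eta/2)\|\widehat Z_k\|,\\
\|Y_{k+1}\|&\le(1-3\eta/4)\|Y_k\|+C\eta\varepsilon_k(\|\widehat Z_k\|+\omega).
\end{aligned}\tag{16}
$$
The third line uses (7). The fourth uses that the cubic part of $\nabla h_0$ preserves $\mathcal D$.

Choose $\rho=\rho(\xi)\ge1$ so that the following hold with probability $1-\xi-o(1)$:
$$
\sigma_{\min}(A_0)\ge2/\rho,\quad\|A_0\|,\|\widehat Z_0\|\le\rho,\quad\|Y_0\|\le\rho\sqrt K,\quad\Delta_0=o(1),\quad\|G\|\le2\sqrt{rn}.
$$
We show by induction that $\|\widehat W_k\|\le4\rho(1+\sqrt Ke^{-3\eta k/4})$ for $k\le k_1$. Under this hypothesis,
$$
\varepsilon_k\le C\rho^3\big(\alpha_k^2+\alpha^2K^{3/2}e^{(2\theta-9/4)\eta k}\big).
$$
Now $\alpha^2K^{3/2}\le K^{-1/2}$, and $\alpha_k$ grows by a factor at least $1+\kappa\eta$ per step. So $\max\varepsilon_k$ and $\sum\eta\varepsilon_k$ are at most $C\rho^3(\alpha^*)^2+o(1)$.

Since $K^{-1/2}\log\log n=o(1)$, the first line of (16) gives the same bound for $\max\|\Delta_k\|$ and $\sum\eta\varsigma_k\|\Delta_k\|$. For small $\alpha^*$, the other three lines close the induction and give $\|A_k-A_0\|\le1/\rho$.

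At the end of this phase, $\sqrt Ke^{-3\eta k_1/4}\le\sqrt K(\alpha/\alpha^*)^{0.7}=o(1)$. By (16), $Y_{k_1}$ and $\widehat Z_{k_1}$ are $o(1)$, and so are the idle rows. Thus $W_{k_1}$ is within $o(1)$ of a fixed compact set of invertible elements of $\mathcal D$, which we may take inside the unit ball. Throughout the phase,
$$
\|Z_k\|\le\rho\min\{1,\alpha e^{\theta\eta k}\}\,e^{-\kappa\eta k/2}\le\rho\,\alpha^{\kappa/3}.
$$

**The nonlinear phase.** By (6), on $\mathcal D$ we have $h_0=\bar h(AA^\top)$. Here $\bar h$ is a strongly convex quadratic on symmetric matrices, independent of $n$, $K$ and the $d_j$. Its minimizer is $\operatorname{diag}((1-\mu)I_{r_1},\sigma I_{r_2})$, which corresponds to the points $\Gamma(1)O$. Gradient descent for $h_0$ reads
$$
A\mapsto\big(I-\eta\nabla\bar h(AA^\top)\big)A .
$$
We include the flow as the case $\eta=0$.

For $\eta\in[0,\eta_0]$, an invertible $A$ stays invertible. By (F3) it converges to some $A_\infty$, and $G_\infty:=\nabla\bar h(A_\infty A_\infty^\top)$ satisfies $G_\infty A_\infty=0$.

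Suppose $G_\infty$ had a negative eigenvalue. At all late times, a cone about its negative eigenspace would be preserved and uniformly expanded by the dynamics. By invertibility, some vector $Ax$ lies in that cone, and it would grow without bound. This is impossible, so $G_\infty\succeq0$. Hence $A_\infty A_\infty^\top$ minimizes $\bar h$ over the PSD cone, and so equals the minimizer above.

Having $\bar h$ within a given tolerance of its minimum by a given time is an open condition in $(A,\eta)$, also at $\eta=0$. By descent, it persists at later times. By compactness, there is a time depending only on $r$ and $\xi$ after which all these trajectories are within $\xi/2$ of some $\Gamma(1)O$.

Over this bounded time, Grönwall's inequality and $\omega=o(1)$ keep the true iterates within $o(1)$ of such a trajectory. By (7), $Z$ grows by a bounded factor. ∎

## 4 What About Smaller RIP Constants?

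Theorem 2.1 shows that the RIP constant must decay with the rank. For the unregularized objective, order $r^{-1/2}$ is enough [12]. To compare both bounds on the same algorithm, we give the analogous statement for (1). The proof combines the approach of [11] with the first-order estimate of [1].

**Proposition 4.1.** *There is an absolute $c_0>0$ with the following property. Let all $r$ nonzero singular values of $X^\star$ equal $1$, let $\delta_{4r}\le c_0r^{-1/2}$, and let $W_0=\alpha G$ with $0<\alpha\le1/n$. If $\eta$ is below a constant depending on $r$, then with probability $1-o(1)$,*
$$
\|U_kV_k^\top-X^\star\|\le\xi\qquad\text{for all }\xi\in(0,1)\text{ and }k\ge\frac C\eta\log\frac1{\alpha\xi}.
$$

*Proof.* Let $W^\star=[U^\star;V^\star]$ be a balanced factorization, $\tilde W^\star=[U^\star;-V^\star]$, and $\mathcal S=\frac12(W^\star W^{\star\top}-\tilde W^\star\tilde W^{\star\top})$. Then
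$$
\nabla h=\big(\tfrac12WW^\top-\mathcal S-\Delta\big)W,
$$
where $\Delta$ is the symmetric dilation of $(I-\mathcal A^*\mathcal A)(X-X^\star)$. Descent gives $\|X-X^\star\|\le2\sqrt r$, so $\|\Delta\|_2\le2c_0$. Below, the constants in $O(c_0)$ are absolute.

Run the linearization at the origin for $\lceil0.6\log n/\eta\rceil$ steps. With probability $1-o(1)$, the component along its top $r$ eigenvectors has singular values in $[\alpha n^{0.59},\alpha n^{0.61}]$, and the rest has norm at most $\alpha n^{0.51}$. The cubic terms change the result by at most $Cn^{0.61}(\alpha n^{0.61})^3\le C\alpha n^{0.44}$. At this point $\sigma_r(W)\ge\alpha$, and the range of $W$ makes an angle $O(c_0)$ with that of $W^\star$.

Write each later step as
$$
W\mapsto\big(I+\eta\mathcal S+O(c_0\eta)\big)\big(I-\tfrac\eta2WW^\top\big)W .
$$
The second factor preserves the range, and $\mathcal S$ has spectral gap at least $1$. So the angle stays $O(c_0)$, and
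$$
\sigma_r(W_{k+1})\ge(1+0.9\eta)\big(1-\tfrac\eta2\sigma_r(W_k)^2\big)\sigma_r(W_k).
$$
Hence $\sigma_r(W_k)\ge1$ for all $k\ge C\log(1/\alpha)/\eta$.

For such $k$, let $\mathcal E=WW^\top-W^\star W^{\star\top}$, and let $\Pi$ project onto the range of $W$. The angle bound gives $\|(I-\Pi)\mathcal E(I-\Pi)\|\le\|(I-\Pi)\mathcal E\Pi\|$, so $\|\mathcal E\|\le2\|\mathcal E\Pi\|$. RIP gives $\|\Delta\Pi\|\le\delta_{4r}\|\mathcal E\|$. Also
$$
\langle\tilde W^\star\tilde W^{\star\top}\Pi,\mathcal E\Pi\rangle=\|\tilde W^{\star\top}W\|^2\ge0 .
$$
Therefore $\|\nabla h\|\ge\frac12\|\mathcal E\Pi\|-\delta_{4r}\|\mathcal E\|\ge\|\mathcal E\|/5$.

Finally, $\|U^\top U-V^\top V\|^2\le\|\mathcal E\|^2+2\|\tilde W^{\star\top}W\|^2$ and $\|\tilde W^{\star\top}W\|\le\|\tilde W^{\star\top}\mathcal E\|$. Thus $h\le C\|\mathcal E\|^2\le C\|\nabla h\|^2$, and $h$ contracts by a factor $1-c\eta$ at each step. ∎

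For perfectly conditioned targets and small initialization, the largest RIP constant that guarantees polynomial time for (2) therefore lies between $c_0r^{-1/2}$ and $C_0r^{-1/16}$. The sharp exponent remains open. So does the question whether one operator can be hard for a whole interval of step sizes.

## References

1. D. Park, A. Kyrillidis, C. Caramanis, S. Sanghavi. Non-square matrix sensing without spurious local minima via the Burer-Monteiro approach. *AISTATS*, 2017.
2. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
3. J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
4. S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. *NIPS*, 2016.
5. R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.
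6. H. Zhang, Y. Bi, J. Lavaei. General low-rank matrix optimization: geometric analysis and sharper bounds. *NeurIPS*, 2021.
7. A. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
8. C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
9. S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.
10. Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming* 176, 2019.
11. D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
12. M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. *COLT*, 2023.
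13. Y. Chen, J. Zhang, L. Zhang. Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477, 2026.
14. S. Meerkov. Principle of vibrational control: theory and applications. *IEEE Transactions on Automatic Control* 25, 1980.
15. G. Herzberg, H. C. Longuet-Higgins. Intersection of potential energy surfaces in polyatomic molecules. *Discussions of the Faraday Society* 35, 1963.
16. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations* 31, 1979.
17. R. P. Boas. *Entire Functions*. Academic Press, 1954.
18. S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Foundations of Computational Mathematics* 16, 2016.
19. W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 1997.
20. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* 16, 2005.
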